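# A randomized pseudo-polynomial algorithm for node-connectivity terminal backup

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Generalized Terminal Backup problem we are given an undirected graph with edge costs and a set of terminals. We seek a cheapest subgraph in which every terminal $t$ has $r(t)$ edge-disjoint paths to the other terminals, subject to node capacities. Unit capacities give the node-connectivity version, for which the best published ratio is $4/3$ (Fukunaga, 2016), and whose complexity was left open. We give a randomized algorithm that solves the problem exactly, for arbitrary requirements and node capacities, in time polynomial in the size of the graph and in the largest integer cost. Parallel edges are listed explicitly. For arbitrary costs this gives a randomized fully polynomial approximation scheme. In contrast, we show that the min-power version is as hard to approximate as Set Cover, up to a constant factor, even with costs in $\{0,1\}$.

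*Keywords:* Terminal backup; Node-connectivity; Pfaffians; Approximation schemes; Minimum power

## 1. Introduction

A server protects its data by copying it to other servers. The amount of data determines how many routes the server needs, and a relay station can carry only a limited number of these routes. We want the cheapest network that lets any one server perform its backup.

**Definition 1.1.** *Let $G=(V,E)$ be a graph with terminals $T\subseteq V$, integer requirements $\{r(t):t\in T\}$, and capacities $\{b(v):v\in V\setminus T\}$ that are positive integers or $\infty$. A set $F\subseteq E$ is a **backup** if for every $t\in T$ it contains $r(t)$ edge-disjoint paths from $t$ to $T\setminus\{t\}$, at most $b(v)$ of which pass through any non-terminal $v$.*

> **Generalized Terminal Backup.** Given also nonnegative edge costs $c$, find a backup $F$ of minimum cost $c(F)$.

All graphs are undirected. Parallel edges are allowed and are listed one by one, so edge capacities are in effect written in unary. We assume that $E$ is a backup. The case $b\equiv1$ is the *node-connectivity* version, and $b\equiv\infty$ is the *edge-connectivity* version.

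Anshelevich and Karagiozova [1] solved the case $r\equiv1$ in polynomial time; see [16] for a strongly polynomial algorithm. Bernáth, Kobayashi and Matsuoka [4] allowed arbitrary requirements when there are no node capacities and every edge may be bought any number of times. Fukunaga [9] introduced the node-connectivity version, gave ratio $4/3$ for both versions, and left open whether they are NP-hard. Hirai and Ikeda [11] gave a combinatorial implementation for general node capacities, and again left the complexity open. We know of no published ratio below $4/3$, even for unit costs. We prove the following.

**Theorem 1.2.** *Generalized Terminal Backup with integer costs admits a randomized algorithm that finds an optimal solution with probability at least $2/3$, in time polynomial in $|V|$, $|E|$ and $\max_e c(e)$.*

Thus the problem is not strongly NP-hard unless NP = RP. Rounding the costs gives the next result.

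**Theorem 1.3.** *For rational costs and any $\epsilon>0$, Generalized Terminal Backup admits a randomized algorithm that achieves ratio $1+\epsilon$ with probability at least $2/3$, in time polynomial in the input size and $1/\epsilon$.*

We do not obtain a deterministic algorithm, nor an exact polynomial algorithm for costs written in binary.

The *power* of $F$ is the sum, over all nodes $v$, of the largest cost of an edge of $F$ at $v$. Calinescu, Kortsarz and Nutov [6] obtained ratio $3/2$ for the min-power problem with $r\equiv1$, using the fact that minimal solutions consist of spiders. When $T=V$ and the requirements are arbitrary, the problem is Min-Power Edge Multicover, for which Belgi and Nutov [2] obtained ratio $2$. The common generalization has no constant ratio.

**Theorem 1.4.** *There is a constant $\gamma>0$ such that it is NP-hard to approximate a minimum power backup within $\gamma\ln|V|$, even if $b\equiv1$ and all costs are in $\{0,1\}$.*

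The proof of Theorem 1.2 also starts from a decomposition into spiders. We show that when one requirement grows by a unit, at most one spider center appears or disappears. We then replace the remaining centers by *sinks*, and find the one new center with a Pfaffian. The main difficulty comes from node capacities. A sink may be entered along many edges, but only by a path from one prescribed terminal, and the Pfaffian that finds a center cannot enforce this. We show that the condition can be replaced by a surcharge on each entering edge. The surcharges depend on optimal values of the very kind we are computing, and we break this circularity by changing the costs one unit at a time.

We now credit the earlier ideas that we use. A decomposition into paths and three-legged trees was used in [4] for edge-connectivity. Our Lemma 2.2 uses the deletion–contraction argument of Hind and Oellermann [10]. Our exchange lemma (Lemma 2.3) is in the spirit of the local optimality theorems for simplex matchings and general factors [1, 7, 16], and one step in its proof resembles the composition of delta-matroids [5]. The Pfaffians combine walk matrices, as in Fomin [8], with the two-dimensional representation of Mader's path packings [15, Chapter 73]. We also use the isolation lemma [12].

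Section 2 proves Theorem 1.2 assuming Lemmas 2.3 and 2.5, which are proved in Sections 3 and 4. Theorems 1.3 and 1.4 are proved in Sections 5 and 6.

## 2. Algorithm for Generalized Terminal Backup (Theorem 1.2)

### 2.1. Covers by spiders

**Definition 2.1.** *An **instance** $J$ is a graph with nonnegative edge costs whose nodes are **clients**, **sinks** and **inner nodes**. Every client has a color. A sink is either an **$a$-sink**, which accepts only color $a$, or a **wild sink**, which accepts all colors and has one incident edge.*

*A **cover** is a collection of node-disjoint trees, called **pieces**, that contains all clients. The leaves of a piece are clients or sinks, and its other nodes are inner. Each piece is either*

- *a path from a client to a sink that accepts its color, or*
- *a tree whose leaves are two or more clients of distinct colors.*

We discard edges that join a sink to another sink, or to a client that it does not accept. A **probe** at an inner node $u$ is a new sink joined to $u$ by an edge of cost $0$. In our instances, every edge not incident to a client or a probe has positive cost.

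Let $\mathsf{opt}(J)$ be the minimum cost of a cover. To keep this finite in the analysis, we allow a client to be left uncovered for a huge penalty. This changes nothing when $J$ is feasible.

Let $n_a$ be the number of clients of color $a$. An **$a$-cut** of an edge set $F$ is a partition $(X,S,Y)$ of the non-sink nodes such that $F$ has no edge between $X$ and $Y$, the clients of color $a$ lie in $X\cup S$, and all other clients lie in $S\cup Y$. Its **capacity** is $|S|+d_a(X)$, where $d_a(X)$ counts the sinks that accept $a$ and are adjacent to $X$ in $F$. We call $F$ **linked** if, for every color $a$, every $a$-cut has capacity at least $n_a$.

**Lemma 2.2.** *If $F$ is linked and every client has degree at most one in $F$, then $F$ contains a cover.*

*Proof.* We show that any edge $e$ between non-sink nodes can be deleted or contracted so that $F$ stays linked. After contractions a node may hold several clients, and cuts are defined as before.

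Suppose that both operations fail. Then $F-e$ has an $a$-cut $(X,S,Y)$ of capacity at most $n_a-1$. Also, $F$ has an $a'$-cut $(X',S',Y')$ of capacity at most $n_{a'}$, with both ends of $e$ in $S'$. Let
$$S_1=(S\cap X')\cup(S\cap S')\cup(X\cap S'),\qquad S_2=(S\cap Y')\cup(S\cap S')\cup(Y\cap S').$$
Then $|S_1|+|S_2|=|S|+|S'|$.

If $a=a'$, then $F$ has $a$-cuts with first two parts $(X\cap X',S_1)$ and $(X\cup X',S_2)$. Since $d_a$ is submodular, their capacities sum to at most $2n_a-1$.

If $a\ne a'$, exchange $X'$ and $Y'$ in the definitions of $S_1$ and $S_2$. Then $(X\cap Y',S_1)$ gives an $a$-cut of $F$, and $(Y\cap X',S_2)$ gives an $a'$-cut. Since $d_a$ and $d_{a'}$ are monotone, the capacities sum to at most $n_a+n_{a'}-1$. In both cases $F$ is not linked, a contradiction.

We may thus delete and contract until only edges at sinks remain. Cuts with $X=\emptyset$ show that no node holds two clients of the same color. By the cut condition and Hall's theorem, the nodes that hold exactly one client, of color $a$, can be matched to sinks accepting $a$. Different colors use different sinks, since a wild sink has only one edge. Undoing the contractions and pruning gives a cover. ∎

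Given a Generalized Terminal Backup instance, construct $J$ as follows, with $T$ as the set of colors.

- Replace each edge $e=uv$ by an edge $e_ue_v$ of cost $c(e)$ between two new inner nodes.
- Replace each non-terminal $v$ by $\min\{b(v),\deg(v)\}$ inner nodes, each adjacent to all the nodes $e_v$.
- Replace each terminal $t$ by $r(t)$ inner nodes, each adjacent to all the nodes $e_t$ and to its own client of color $t$.
- For each terminal $t$, attach to each node $e_t$ one $a$-sink for every $a\in T\setminus\{t\}$.

The additional edges have cost $0$ for now. Take a backup together with all additional edges. For each color $t$, this set contains node-disjoint paths from the clients of color $t$ to sinks accepting $t$. Hence it is linked, and it contains a cover by Lemma 2.2.

Conversely, in a cover the clients of color $t$ lie in distinct pieces. Each such piece has a path to a client or sink located at another terminal. These paths project to the paths required in Definition 1.1. It therefore suffices to find an optimal cover.

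### 2.2. Signatures

A **center** of a cover is a node of degree at least three. A piece of an optimal cover has at most one center, since an edge between two centers could be deleted. A cover is **flat** if it has no center.

The **signature** $\sigma(F)$ of a cover $F$ has one coordinate per node. At a client or a sink it indicates whether $F$ uses that node. At an inner node $v$ it equals $\nu_F(v)=\max\{\deg_F(v)-2,0\}$. The following lemma is proved in Section 3.

**Lemma 2.3.** *If all costs are positive and there are exactly two optimal covers $A$ and $B$, then $\|\sigma(A)-\sigma(B)\|_1\le2$.*

We often **perturb** the costs by arbitrarily small amounts, so that they become positive and distinct covers have distinct costs. A cover that is optimal afterwards was optimal before. No optimal cover properly contains another, so the perturbation can be chosen to make any prescribed optimal cover the unique one.

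If $p$ is a sink of $J$, we call $J$ and $J-p$ **neighbors**. A **surcharge** on $p$ is an amount added to the cost of every edge at $p$.

**Corollary 2.4.** *Suppose that $J$ and $J-p$ have unique optimal covers $A$ and $B$. Then either $A=B$, or their signatures differ at $p$ and by at most one further unit.*

*Proof.* If $A$ avoids $p$ then $A=B$. Otherwise, perturb the costs, put on $p$ the surcharge that makes $A$ and $B$ tie, and apply Lemma 2.3. ∎

The main subroutine is given by the next lemma, proved in Section 4. In all subroutines, the error probability can be made exponentially small.

**Lemma 2.5.** *Let $J$ and $L$ be feasible neighbors with integer costs and no probes or wild sinks. Suppose that the sink in which they differ is adjacent only to a client, and that $J$ has a flat optimal cover. Then $\mathsf{opt}(J)$ and $\mathsf{opt}(L)$ can be computed in randomized time polynomial in the size and the total cost of the instances.*

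### 2.3. Opening the centers

To **open** an inner node $z$ is to replace it by one $a$-sink for every color $a$, each with copies of the edges at $z$. Denote the resulting instance by $J_z$.

**Lemma 2.6.** *If $q$ is a wild probe at $z$, then $\mathsf{opt}(J_z)=\mathsf{opt}(J+q)$.*

*Proof.* In a cover of $J_z$, the paths that end at the new sinks have distinct colors. If there are at least two, join them at $z$. If there is one, extend it to $q$. This gives a cover of $J+q$ of the same cost.

Conversely, take an optimal cover of $J+q$ and cut the piece through $z$ at $z$. A branch with exactly one client now ends at a new sink. A branch with several clients is pruned to a piece, and a branch with no client is discarded. The cost does not increase. ∎

Opening may lower the optimal value. However, it lowers the values of two neighbors by the same amount.

**Lemma 2.7.** *Let $J$ and $J-p$ be feasible instances without probes, with unique optimal covers $A\ne B$. Let $Z$ be the set of common centers of $A$ and $B$, and let $K$ be obtained from $J$ by opening all nodes of $Z$. Then*
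$$\mathsf{opt}(K-p)-\mathsf{opt}(K)=c(B)-c(A).$$
*If $Z$ contains all centers of $A$, then $K$ has a flat optimal cover. Otherwise, $Z$ misses exactly one center of $A$, and $K-p$ has a flat optimal cover.*

*Proof.* By continuity, we may perturb the costs of $J$ so that distinct edge sets have distinct costs. Every cover considered below is determined by the edges of $J$ that it uses, so all optima are unique.

Let $z\in Z$, and let $q$ be a wild probe at $z$. Let $A'$ and $B'$ be the optimal covers of $J+q$ and $J+q-p$. A cover that uses $q$ has $\nu(z)=0$. So by Corollary 2.4, either $A'=A$, or their signatures differ only at $q$ and $z$. The same holds for $B'$ and $B$.

If exactly one of $A',B'$ uses $q$, then their signatures differ at $p$, $q$ and $z$, contradicting Corollary 2.4. If neither does, then $A'=A$ and $B'=B$. Suppose that both do, and let
$$2d=c(A)+c(B')-c(A')-c(B).$$
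We claim that $d=0$. Otherwise, give $q$ a tiny positive cost, and put the surcharges $c(B)-c(A)+\delta$ on $p$ and $c(B)-c(B')+\delta$ on $q$.

- If $d>0$, take $\delta=d$. The only optimal covers are then $A'$ and $B$.
- If $d<0$, take $\delta<0$ close to $0$. The only optimal covers are then $A$ and $B'$.

In both cases the surcharges are positive, and the two signatures differ at $p$, $q$ and $z$. This contradicts Lemma 2.3.

Hence $c(B')-c(A')=c(B)-c(A)$. By Lemma 2.6, $A'$ and $B'$ give the optimal covers of $J_z$ and $J_z-p$. Their centers are those of $A$ and $B$, respectively, without $z$. Repeat this for every node of $Z$. The last two statements follow because, by Corollary 2.4, the center sets of $A$ and $B$ differ in at most one node. ∎

Return to the instance $J$ of Section 2.1, and let it have $m$ edges and $k$ clients. Put $R=10m(k+1)$. Multiply the costs by $mR+1$, and add to each cost an independent uniform integer from $\{1,\dots,R\}$. An optimal cover for the new costs $c$ is optimal for the old ones.

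Give the $j$th client a private sink $p_j$ of its own color, joined to it by an edge of cost $0$. Let $J_j$ be the instance in which only the private sinks $p_{j+1},\dots,p_k$ are present. By the isolation lemma [12], with probability at least $9/10$ each of $J_0,\dots,J_k=J$ has a unique optimal cover. Below, $\chi$ denotes an incidence vector.

> **Algorithm 1:** BACKUP$(J)$
>
> 1. Let $A$ consist of the edges to the private sinks.
> 2. For $j=1,\dots,k$, if $A$ uses $p_j$, do the following.
>    - (a) For each set $Z$ consisting of all, or all but one, of the centers of $A$, open $Z$ in $J_{j-1}$ to obtain $K$. Let $\Delta(c')=\mathsf{opt}(K-p_j)-\mathsf{opt}(K)$ under costs $c'$. Using Lemma 2.5, compute the vector $x$ with $x_e=\chi_A(e)+\Delta(2c+\chi_e)-\Delta(2c)$.
>    - (b) Replace $A$ by the cheapest of these vectors that is a cover of $J_j$.
> 3. Return $A$.

In step 2(a), the instance assumed to have a flat optimum is $K$ if no center is omitted, and $K-p_j$ otherwise. A call that exceeds its time bound is abandoned.

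Suppose that $A$ is optimal for $J_{j-1}$, and let $B$ be optimal for $J_j$. Both remain the unique optima under the costs $2c+\chi_e$. When $Z$ is their set of common centers, Lemma 2.7 shows that the calls are valid and that $x=\chi_B$. Thus step 2(b) selects $B$. This proves Theorem 1.2, given Lemmas 2.3 and 2.5.

## 3. Proof of Lemma 2.3

For the induction we need a broader model, in which clients may be omitted and need not be leaves. All edge costs are positive, and every client $t$ has a **prize** $\pi(t)>0$. A **packing** is a collection of node-disjoint trees, each of which contains either

- no sink, and two or more clients of distinct colors, or
- exactly one client and one sink, where the sink is a leaf and accepts the client.

The **weight** $w$ of a packing is its cost minus the prizes of its clients.

In an optimal packing no inner node is a leaf. Put $\nu(v)=\deg(v)-2$ for a used inner node, $\nu(v)=\deg(v)-1$ for a used client, and $\nu(v)=0$ for an unused node. A center is a node with $\nu>0$. As before, each piece of an optimal packing has at most one center. The signature now consists of $\nu$ on all non-sink nodes, together with the indicators of the clients and sinks.

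**Lemma 3.1.** *If there are exactly two optimal packings $A$ and $B$, then $\|\sigma(A)-\sigma(B)\|_1\le2$.*

Lemma 2.3 follows. Use the penalty as the prize, add a much larger number $M$ to every prize, and add $M$ to the cost of an edge for each client at its ends. Then every client of an optimal packing is a leaf.

We prove Lemma 3.1 by induction on the number of non-sink nodes, and then on the number of edges. Let $w^*=w(A)=w(B)$. A client or an edge is **shared** if it lies in both $A$ and $B$.

To **dissolve** a set $U$ of clients is to delete it and to add one $a$-sink for each color $a$ absent from $U$. Each new sink gets a copy of every edge from $U$ to a remaining non-sink node.

### 3.1. Reducing a shared client

Let $t$ be a shared client.

**Case 1: no edge at $t$ is shared.** Let $C$ be a lightest packing that avoids $t$.

Suppose first that $w(C)\le w^*+\pi(t)$. Raise the costs at $t$ slightly, and perturb all data by a much smaller amount. Then $C$ may be taken unique, and $w(C)<\min\{w(A),w(B)\}+\pi(t)$.

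Delete the edges of $B$ at $t$, and change the prize of $t$ to $w(A)+\pi(t)-w(C)>0$. Now $A$ and $C$ are the only optimal packings, so $\|\sigma(A)-\sigma(C)\|_1\le2$ by induction. Symmetrically, $\|\sigma(B)-\sigma(C)\|_1\le2$. Each of these distances includes one unit for the indicator of $t$, on which $A$ and $B$ agree. The triangle inequality gives the lemma.

Suppose next that $w(C)>w^*+\pi(t)$. Then, in both $A$ and $B$, the client $t$ is neither on a path to a sink nor a leaf of a piece with a center. Otherwise we could remove $t$ and save at least one edge. So every branch at $t$ is a path to a single client.

Dissolve $\{t\}$. Then $A$ and $B$ become packings of weight $w^*+\pi(t)$. They are the only optimal ones: a packing that uses new sinks lifts injectively to an old packing containing $t$, and any other packing weighs at least $w(C)$. At least $|\nu_A(t)-\nu_B(t)|$ new sinks are used by exactly one of $A,B$. Thus the distance does not decrease, and induction applies.

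**Case 2: an edge $tv$ is shared.** If $v$ is a sink, delete the common piece $tv$ and apply induction.

Otherwise, suppose that $\nu_A(t)-\nu_B(t)$ and $\nu_A(v)-\nu_B(v)$ do not have opposite signs.

- If $v$ is inner, contract $tv$ into a client with the color of $t$ and a huge prize. The value of $\nu$ at this client is $\nu(t)+\nu(v)$.
- If $v$ is a client, dissolve $\{t,v\}$. Each of $A,B$ then uses $\nu(t)+\nu(v)$ new sinks.

In both cases the optimal new packings lift injectively to old packings containing $tv$, with a constant change in weight. So the images of $A$ and $B$ are the only optimal packings. By the assumption on the signs, their distance does not decrease, and induction applies.

### 3.2. The remaining case

We may now assume that every shared client $t$ has a shared edge $tv$ such that $t$ is a center in one packing and $v$ is a center in the other.

The **leg** of a client is the path from it to the center of its piece, or the whole piece if there is no center. Our assumption gives:

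(∗) In both packings, a shared client lies in a piece with a center, and its leg is contained in both $A$ and $B$.

An initial segment $Q$ of the leg of $t$ has weight $w(Q)=c(Q)-\pi(t)$. Every piece has weight at most $0$, since it can be removed. In a piece with a center, every leg also has weight at most $0$: a leg with an edge can be removed, and a trivial leg has weight $-\pi(t)$.

An **arm** is an initial segment of the leg of a non-shared client, in one of the two packings, that ends at a node of the other packing.

**Claim 3.2.** *Either the lemma holds, or some arm has weight at most $0$.*

*Proof.* Take a piece $R$ of one packing that is not a piece of the other. If all its clients are shared, then by (∗) it is properly contained in a piece of the other packing. That piece has a non-shared client, again by (∗). So we may assume that $R$ is a piece of $A$ with a non-shared client.

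Suppose that $R$ is disjoint from $B$. Then $A-R$ and $B+R$ are packings of total weight $2w^*$. Hence $B=A-R$ and $w(R)=0$. If $R$ had a center, removing a nontrivial leg would give a packing other than $A$ and $B$. All legs would then have negative weight, contradicting $w(R)=0$. So $R$ has no center, and the distance is $2$.

Suppose that $R$ meets $B$. If $R$ has a center, then the leg of some non-shared client meets $B$; when $R$ has a shared client, the center itself lies in $B$. This gives the required arm. If $R$ is a path to a sink, an initial segment of it is such an arm. If $R$ is a path between two clients, a node of $B$ splits it into two arms of total weight $w(R)\le0$. ∎

Let $Q$ be a lightest arm, so $w(Q)\le0$. Say that it runs in $A$ from a client $t$ of color $a$ to a node $x$. Since costs are positive, $x$ is the only node of $B$ on $Q$. Let $R$ be the piece of $B$ that contains $x$. There are three cases.

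1. *The piece $R$ has no sink and no client of color $a$.* Then $B+Q$ is a packing of weight at most $w^*$, so it equals $A$. The signatures differ only in the indicator of $t$ and by one unit in $\nu(x)$.

2. *The node $x$ is on the leg of a client $t'$ of $R$, where $t'$ has color $a$ or $x$ is a sink.* The client $t'$ is not shared. Otherwise, by (∗), $x$ is not a sink, and $A$ connects two clients of color $a$ through $x$. So the segment $Q'$ from $t'$ to $x$ is an arm, and $w(Q')\ge w(Q)$. Replacing $Q'$ by $Q$ in $B$ gives an optimal packing, which must be $A$. The signatures differ only at $t$ and $t'$.

3. *Neither of the above holds.* Then $x$ is on the leg of a client $t'$ of another color, and this leg ends, beyond $x$, at a sink or a center. Add $Q$ to $B$ and delete the part of the leg beyond $x$, keeping the center if there is one. Now $t$ and $t'$ form a piece, and we have a packing lighter than $B$. This is impossible.

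This completes the proof of Lemma 3.1. ∎

## 4. Proof of Lemma 2.5

### 4.1. Two Pfaffians

**Lemma 4.1.** *For an instance $J$ with integer costs, the following numbers (possibly $\infty$) can be computed in randomized time polynomial in the size and total cost of $J$.*

*(i) A number $P(J)\ge\mathsf{opt}(J)$ that is at most the cost of any flat cover. If $P(J)=\mathsf{opt}(J)$ and every optimal cover uses every probe of $J$, then some optimal cover is flat.*

*(ii) If $J$ has no sinks, for each inner node $z$ a number $Q(J,z)\ge\mathsf{opt}(J)$ that is at most the cost of any cover whose only center is $z$, with three legs. If $Q(J,z)=\mathsf{opt}(J)$, then $z$ is a center of an optimal cover.*

*Proof.* Give each edge a variable $y_e$. Let $W(s,t)$ be the formal sum, over all $s$–$t$ walks whose intermediate nodes are inner, of the product of the variables along the walk. Assign distinct integers to the colors, and let $\alpha_t$ be the integer of client $t$. We define two skew-symmetric matrices. In both, the entry for clients $s,t$ is
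$$M(s,t)=(\alpha_t-\alpha_s)W(s,t).$$

For (i), the remaining indices are the sinks, with an isolated sink added if the order would be odd. Put $M(t,p)=W(t,p)$ if $p$ accepts client $t$, and $M(t,p)=0$ otherwise. The entries between sinks are new independent variables.

For (ii), the remaining indices are $0,1,2$. Put $M(t,j)=\alpha_t^jW(t,z)$, and put zeros between these three indices.

Give $y_e$ weight $c(e)$, and give the other variables weight $0$. Define $P(J)$ and $Q(J,z)$ as the least weight of a monomial in the respective Pfaffian. Use $\infty$ if there is no monomial of weight at most the total cost $D$ of $J$.

*Lower bounds.* Let $F$ be the set of edges in a monomial. Every client has degree one in $F$, so by Lemma 2.2 it suffices to show that $F$ is linked. Suppose that $F$ has an $a$-cut $(X,S,Y)$ of capacity less than $n_a$. Set $y_e=0$ outside $F$. We show that $M$ becomes singular, which is a contradiction.

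Shifting all the $\alpha_t$ by a constant is an invertible congruence, so assume that color $a$ has integer $0$. Let $S^+$ consist of $S$ and the sinks counted by $d_a(X)$. Every walk from $X\cup S$ to $S\cup Y$, or to a sink accepting $a$, meets $S^+$. Splitting walks at their first node in $S^+$ shows that the blocks of $W$ used below have rank at most $|S^+|<n_a$.

Consider the $n_a$ rows of the clients of color $a$. They vanish outside the columns of the other clients, of the sinks accepting $a$, and of the index $0$. In (i), and in (ii) when $z\notin X$, these rows form such a block up to column scaling. Hence they are dependent.

In (ii) when $z\in X$, take also row $1$. Its entry at a client $s$ is $-\alpha_sW(z,s)$. On the client columns these $n_a+1$ rows have rank at most $|S^+|$, and column $0$ adds at most one. Again the rows are dependent.

*Upper bounds.* Let $F$ be a cover, and consider the coefficient of $\prod_{e\in F}y_e$. Up to sign, it is a product over the pieces, times the nonzero Pfaffian of the unused sinks in (i). A path between clients contributes $\alpha_t-\alpha_s$. A path to a sink contributes $1$. In (ii), three legs that meet at $z$ contribute a Vandermonde determinant. All these factors are nonzero.

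*Equality.* A monomial of weight $\mathsf{opt}(J)$ contains an optimal cover $F$. It has exactly one edge at each client and at most one at each sink, counted with multiplicity. Under the stated assumptions any further edge would have positive cost, so the monomial is $\prod_{e\in F}y_e$.

In (i), a piece with $\ell\ge3$ legs contributes the Pfaffian of the $\ell\times\ell$ matrix $(\alpha_t-\alpha_s)$. This is zero because the matrix has rank two, so $F$ is flat. In (ii), every monomial has odd degree at $z$, so $z$ is a center of $F$.

*Computation.* Substitute $y_e=\rho_e\xi^{c(e)}$, and choose random integers for the $\rho_e$ and the other variables. Edges between inner nodes have positive cost, so matrix powers give the entries modulo $\xi^{2D+1}$. Compute $\det M=(\operatorname{Pf}M)^2$ modulo $\xi^{2D+1}$ without division [3], and halve its order in $\xi$. By the Schwartz–Zippel lemma [14], the lowest coefficient survives with high probability. ∎

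### 4.2. Replacing a color condition by a surcharge

Fix an inner node $u$ and a color $a$. Let $J[a]$ be $J$ with an $a$-probe at $u$, and let $J[*]$ be $J$ with a wild probe at $u$. Define the **gain** and the **gap** by
$$g(J)=\mathsf{opt}(J)-\mathsf{opt}(J[a]),\qquad h(J)=\mathsf{opt}(J[a])-\mathsf{opt}(J[*]).$$
Both are nonnegative. An **optimal signature** is the signature of some optimal cover.

**Lemma 4.2.** *If $g(J)>0$, then $J[a]$ and $J[*]$ have the same optimal signatures, where the two probes are identified.*

*Proof.* Take an optimal cover of either instance and perturb in its favor, giving both probes the same cost. Both optima use their probes. If the path to the wild probe has color $a$, then the two optima coincide.

Otherwise, attach both probes, and surcharge the wild one until the two optima tie. No cover uses both probes, so there are exactly two optimal covers. Their signatures differ at both probes. By Lemma 2.3 they agree elsewhere. ∎

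**Lemma 4.3.** *If $J$ and $L$ are neighbors and $g(J)>0$, then $h(L)\le h(J)$. If also $g(L)>0$, then $h(L)=h(J)$.*

*Proof.* By symmetry it suffices to prove the inequality, and by continuity we may perturb. Pass from $J$ to $L$ by varying a surcharge $\theta$ on the sink in which they differ. A large enough surcharge amounts to deleting the sink.

Consider the optimal values with no probe, with the $a$-probe, and with the wild probe. As a function of $\theta$, each has slope $1$ up to some threshold and slope $0$ after it. Therefore both $g$ and $g+h$ are monotone in $\theta$. While $g>0$, Lemma 4.2 shows that the two values with probes have equal slopes, so $h$ is constant.

If $g$ stays positive, we are done. Otherwise, $g$ and $g+h$ both strictly decrease just before $g$ reaches $0$. By monotonicity, neither increases afterwards. So $g$ stays $0$ and $h$ does not increase. ∎

An edge $f=up$ from an inner node $u$ to an $a$-sink $p$ is called **raw**. Its gain and gap are those of the pair $u,a$. To **smooth** $f$ in $J$ is to replace it by a path $u,s,s',p$. Here $s$ is a client of a new color and $s'$ is a client of color $a$. The costs are
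$$c(us)=c(f)+h(J),\qquad c(ss')=c(s'p)=0.$$
A cover uses either $ss'$, or both $us$ and $s'p$. So a path of any color can now occupy $p$ through $u$, at the extra cost $h(J)$. We ignore $s$ and $s'$ when comparing signatures.

**Lemma 4.4.** *Let $f$ be a raw edge of $J$ with positive cost and positive gain. Let $L$ be a feasible instance that is $J$ or a neighbor of $J$. Replacing $f$ in $L$ by the above path, with extra cost $\lambda=h(J)$, changes neither the optimal value nor the optimal signatures of $L$.*

*Proof.* If $L=J-p$, then $ss'$ is forced and there is nothing to prove. Otherwise, covers that avoid $f$ correspond to new covers that use $ss'$. Covers that use $f$ correspond to covers of $(L-p)[a]$ that use the probe, with added cost $c(f)$.

Consider an optimal new cover that uses $us$. The piece of $s$ is a path to another client, since otherwise we could remove the leg of $s$ and switch to $ss'$. New covers of this form correspond to covers of $(L-p)[*]$ that use the probe, with added cost $c(f)+\lambda$. We compare the two classes in three cases.

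- *$g(L)=0$.* No optimal cover uses $f$, since that would give $g(L)\ge c(f)$. By Lemma 4.3, $h(L)\le\lambda$. Hence $\lambda+\mathsf{opt}((L-p)[*])\ge\lambda+\mathsf{opt}(L[*])\ge\mathsf{opt}(L)$, and no optimal new cover uses $us$.

- *$g(L)>0$ and $g(L-p)=0$.* By Lemma 4.3, $h(L-p)\le h(L)=\lambda$. Covers of both classes then cost at least $c(f)+\mathsf{opt}(L-p)>\mathsf{opt}(L)$.

- *$g(L)>0$ and $g(L-p)>0$.* By Lemma 4.3, $h(L-p)=h(L)=\lambda$. So the two classes have the same minimum cost. By Lemma 4.2, their cheapest members have the same signatures. ∎

Since $J[a]$ and $J[*]$ are neighbors of $J$, smoothing one edge preserves the gains and gaps of all other raw edges. We may therefore smooth any set of such edges, using gaps computed in the original instance.

### 4.3. The case of small gains

The **report** of an instance consists of its optimal value and one of the following: the correct statement that it has a flat optimal cover, or a center of one of its optimal covers.

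**Lemma 4.5.** *Let $J$ be a feasible instance with integer costs and no probes or wild sinks. Suppose that all its optimal covers have the same known flat signature, and that every raw edge has cost at least $4$ and gain at most $2$. Let $L$ be a feasible neighbor of $J$, where the sink $p$ in which they differ is a wild probe or is adjacent only to a client. Then a report of $L$ can be computed in randomized time polynomial in its size and total cost.*

*Proof.* We first show that if a raw edge has $g(L)\ge4$, then $L[a]$ and $L[*]$ have flat optimal covers. Attach the $a$-probe to both $J$ and $L$ with cost $3$, and perturb. The probe is unused in the optimum for $J$ and used in the optimum for $L$. By Corollary 2.4, the two signatures differ only at $p$ and at the probe. So $L[a]$ has a flat optimal cover, and by Lemma 4.2 so does $L[*]$. For such an edge,
$$\mathsf{opt}(L[a])=P(L[a]),\qquad h(L)=P(L[a])-P(L[*]).\tag{1}$$

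Let $X$ be the set of sinks used by the optimal covers of $J$, with the membership of $p$ reversed. If $L$ has no flat optimal cover, then by Corollary 2.4 each optimal cover of $L$ uses exactly the sinks in $X$ and has a single center, with three legs.

> **Algorithm 2:** REPORT$(L)$
>
> For $U=0,1,2,\dots$ do the following.
>
> 1. In a fresh copy of $L$, smooth every raw edge with $P(L[a])\le U-4$, using the gap in (1).
> 2. Delete the remaining raw edges and all sinks outside $X$. Turn the sinks of $X$ into clients of distinct new colors. Call the result $\hat L$.
> 3. If $P(L)\le U$, report $U$ and "flat". Otherwise, if $Q(\hat L,z)\le U$ for some $z$, report $U$ and $z$.

Suppose that $U\le\mathsf{opt}(L)$. Every edge smoothed in step 1 has gain at least $4$, so (1) is valid. By Lemma 4.4, step 1 preserves the optimal value and the optimal signatures.

Every cover of $\hat L$ gives a cover of the smoothed instance of no greater cost. Indeed, a former $a$-sink is adjacent only to clients of color $a$. If a former wild probe lies in a piece with three or more leaves, its leg can be removed. Thus the algorithm does not stop while $U<\mathsf{opt}(L)$.

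Now let $U=\mathsf{opt}(L)$. If $P(L)=U$, then $L$ has a flat optimal cover. This follows from Lemma 4.1(i), unless some optimal cover avoids the probe $p$. In that case the flat optimal covers of $J$ are optimal for $L$.

If $P(L)>U$, then no optimal cover is flat. A raw edge used by an optimal cover of the smoothed instance has gain at least its cost, and so at least $4$. By (1), it would have been smoothed. Hence these optimal covers survive in $\hat L$, and $Q(\hat L,z)=U$ for some $z$.

By Lemma 4.1(ii), any such $z$ is a center of an optimal cover of $\hat L$. No leg is removed when this cover is converted back, since all optimal covers use every sink of $X$. So $z$ is a center in an optimal signature of $L$. ∎

### 4.4. Changing the costs one unit at a time

We now prove Lemma 2.5. We have $\mathsf{opt}(J)=P(J)$. Find a flat optimal cover $A_0$ by deleting edges one at a time whenever this keeps $P$ unchanged; this is correct by Lemma 4.1(i).

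Let $J$ have $m$ edges. Multiply all costs by $m+4$, and add $1$ to each edge of $J$ outside $A_0$. Now $A_0$ is the unique optimal cover, and every raw edge costs at least $4$. The original value of $\mathsf{opt}(L)$ is recovered by integer division.

Raise every cost of $J$ outside $A_0$ by $c(A_0)+1$. Then lower these costs back, in steps that decrease one edge by one unit. There are pseudo-polynomially many steps, and $A_0$ stays the unique optimum throughout. We maintain a **table** with a report of $J[*]$ for every inner node $u$.

The initial table is immediate, since only edges of $A_0$ are worth using. If $u$ lies on a path of $A_0$ that ends at a sink, cut that path short at the probe. Otherwise, keep $A_0$.

**Lemma 4.6.** *Given the table before a step, we can decide for each raw edge whether its gain before the step is at least $2$. If it is, we can compute its gap after the step.*

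*Proof.* Until stated otherwise, use the costs before the step. If the report of $J[*]$ says "flat", put $K=J$. If it gives a center $z$, put $K=J_z$. In the latter case the corresponding cover uses the probe, so $z\ne u$, and $z$ is its only center by Corollary 2.4. By Lemma 2.6, $K$ has the same optimal value, gain and gap as the neighbor $J+q$, where $q$ is a wild probe at $z$. In particular, $\mathsf{opt}(K)$ is known.

We need two facts, both trivial when $K=J$.

*(a) $K[*]$ has a flat optimal cover.* Perturb in favor of an optimal cover of $J[*]$ with center $z$, and add $q$. By Corollary 2.4, the optimum stays the same, or its signature changes only at $q$ and $z$. In either case it becomes flat when $z$ is opened.

*(b) If $g(J)\ge2$ then $g(K)\ge2$.* By Lemma 4.2, $J[a]$ has an optimal cover with center $z$. It stays optimal if the $a$-probe is given cost $3/2$. Perturb in its favor and add $q$. As in (a), the signature can change only at $q$ and $z$, so the $a$-probe is still used. Hence $g(K)\ge3/2$, and $g(K)$ is an integer.

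By (a), $P(K[*])=\mathsf{opt}(K[*])$. If $g(K)>0$, then Lemma 4.2 also gives $P(K[a])=\mathsf{opt}(K[a])$. So $g(K)\ge2$ holds exactly when $P(K[a])\le\mathsf{opt}(K)-2$, and in that case we know $h(K)$. Lemma 4.3 then gives $h(J)\le h(K)$, with equality if $g(J)>0$. Together with (b), this shows that
$$g(J)\ge2\iff P(K[a])\le\mathsf{opt}(K)-2\ \text{ and }\ \mathsf{opt}(J[*])+h(K)\le\mathsf{opt}(J)-2.$$
This is the required test.

Suppose that the test succeeds, and pass to the costs after the step. Every optimal value drops by at most $1$. So $g(J)$ and $g(K)$ remain positive, and $h(J)=h(K)$. The flat covers that were optimal before the step show that both errors
$$P(K[a])-\mathsf{opt}(K[a])\qquad\text{and}\qquad P(K[*])-\mathsf{opt}(K[*])$$
lie in $\{0,1\}$. By Lemma 4.1(i), an error is $0$ exactly when the corresponding instance has a flat optimal cover. By Lemma 4.2, this holds for both instances or for neither. The errors are therefore equal, and
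$$h(J)=P(K[a])-P(K[*]).\qquad\blacksquare$$

After each step, smooth in a fresh copy of $J$ all raw edges that pass the test of Lemma 4.6. Their gains are still positive, and all other raw edges now have gain at most $2$. By Lemma 4.4, the resulting instance satisfies the assumptions of Lemma 4.5. Its neighbors have the same optimal values and signatures as the corresponding neighbors of $J$.

Algorithm 2 therefore computes the new table. After the last step, it also computes $\mathsf{opt}(L)$. Each instance passed to Lemma 4.1 has undergone at most two rounds of smoothing, so its size and costs are polynomially bounded in those of $J$ and $L$.

This proves Lemma 2.5, and the proof of Theorem 1.2 is complete.

## 5. Arbitrary costs (Theorem 1.3)

If the edges of cost $0$ form a backup, return them. Otherwise, try every positive edge cost $\beta$ as the largest cost in an optimal solution. Delete the edges of cost above $\beta$, and skip $\beta$ if no backup remains. Apply Theorem 1.2 with the costs $\lfloor c(e)|E|/(\epsilon\beta)\rfloor$, which are at most $|E|/\epsilon$. Return the cheapest backup found.

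For the correct $\beta$, rounding loses at most $\epsilon\beta/|E|$ per edge. The total loss is at most $\epsilon\beta\le\epsilon\cdot\mathsf{opt}$. ∎

## 6. The min-power version (Theorem 1.4)

It is NP-hard to approximate Set Cover within a constant multiple of the logarithm of the instance size [13]. Take an instance with $n$ elements and optimum $\tau$, in which element $i$ lies in $f_i\ge1$ sets. Create terminals $t_0,t_1,\dots,t_n$, with $r(t_0)=0$ and $r(t_i)=nf_i$. Add $n$ copies of the following graph, which share only the terminals.

- Each set $S$ has a node $v_S$. It is joined to $t_0$ at cost $0$, and to $t_i$ at cost $1$ for every $i\in S$.
- Each element $i$ has $f_i-1$ private nodes. Each is joined at cost $0$ to $t_i$ and to all $v_S$ with $i\in S$.

Let $b\equiv1$. The $nf_i$ nodes $v_S$ with $i\in S$ separate $t_i$ from the other terminals. So in a backup each path of $t_i$ contains exactly one of them, and $f_i$ of these paths start in each copy. At most $f_i-1$ of them start with a private node. Hence in every copy the sets whose nodes have power $1$ form a set cover.

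Conversely, given a set cover, take all edges of cost $0$, and in each copy join every $t_i$ to a chosen set that contains $i$. This is a backup. The minimum power is therefore $n(\tau+1)$.

From a backup within ratio $\rho$ of the optimum, some copy gives a set cover of size at most $\rho(\tau+1)\le2\rho\tau$. The construction has polynomial size, and the theorem follows. ∎
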